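# The Smallest Achievable Discrimination Gap in Online Markets with Reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monachou and Ashlagi showed that a labor platform can reduce the welfare gap between majority and minority workers by learning which employers hold biased beliefs. We determine how far this gap can be reduced. Agents stay in the market for $K$ periods. Under a non-saturation condition on hiring, we give a policy whose gap is at most $\exp(-(C^*-o(1))K^{1/3})$. No policy achieves a larger constant $C^*$ for the discounted number of discriminatory rejections. The same is true of the welfare gap whenever an additional hire benefits the worker. We characterize $C^*$ by a variational problem, which we solve in closed form when the two skill levels are comparably informative. Without the non-saturation condition, a gap of $o(1/K)$ is still achievable.

## 1 Introduction

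A worker who joins an online platform has no reviews, so employers judge him by their prior beliefs. If some employers underrate his social group, he loses jobs. The platform can try to keep him away from these employers, but it can recognize them only by watching how they treat other members of his group.

Monachou and Ashlagi [1] introduced a large market model of this problem. Their main policy result [1, Theorem 3] states that a Directed Matching (DM) policy has a steady state whose discrimination gap is strictly smaller than under uniform matching (UM). It does not say how much smaller, or what the best policy can do.

We answer both questions for long lifetimes. Under UM, and in the DM steady state constructed in [1], discrimination stays bounded away from zero (Proposition 1). Under the best policy it decays as $\exp(-(C^*+o(1))K^{1/3})$ (Theorem 1).

The exponent comes from a trade-off. Rejecting a worker of age $k$ costs him about $\delta^k$, where $\delta$ is the discount factor. A meeting with him reveals information of order $k^{-2}$ about the employer. Testing an employer on such workers for a constant fraction of her life therefore leaves an error probability $\exp(-\Theta(K/k^2))$. The two losses balance at $k\asymp K^{1/3}$. Our policy first introduces an employer to experienced minority workers, and moves her to younger ones as evidence in her favor accumulates.

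**Related literature.** The closest work is [1]. The model, and the idea of protecting minority workers by running likelihood ratio tests on employers, come from that paper. Sorting workers away from prejudiced employers goes back to Becker [2]. Other work studies statistical discrimination sustained by ratings [3], promotion rules under biased ratings [4], and the fading of bias as reviews accumulate [5]. To our knowledge, no rate for the optimal gap in the model of [1] was known.

Johari, Kamble and Kanoria [6] find the optimal regret, of order $\log K/K$, for matching while learning hidden types under capacity constraints. Massoulié and Xu [7] study the capacity needed to learn types. In those papers the tests come from a fixed finite menu. Here the tests are the workers, and both their informativeness and their losses change with age.

We use several known techniques: sequential tests [8], change of measure for lower bounds [9], and the performance difference identity [10]. Convergence of ratings was proved in [11] and [1, Theorem 2]. We need a version with exponential tails that is uniform over policies.

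## 2 Model

**Agents.** The model is that of [1]. In each period, positive masses $\lambda_A,\lambda_B$ of majority and minority workers arrive, together with positive masses $\lambda_N,\lambda_D$ of non-discriminating and discriminating employers. The market is balanced: $\lambda_A+\lambda_B=\lambda_N+\lambda_D$. Every agent stays for $K$ periods and meets one partner per period. In both worker groups, a fraction $\alpha_Q>0$ has skill $Q\in\{H,L\}$. Skills and employer types are hidden. All parameters other than $K$ are fixed and known to the platform.

**Beliefs.** Fix $0<G_0<N_0$ and $\beta\in(0,1)$. Put $q_0=G_0/N_0$ and $b=(1-\beta)G_0$. For a worker with $n$ reviews, of which $G$ are good, define
$$q^N=\frac{G+G_0}{n+N_0},\qquad q^D=q^N-\frac{b}{n+N_0}.$$
A $D$ employer holds belief $q^D$ about a minority worker. In every other meeting the belief is $q^N$.

**Hiring and reviews.** Each meeting has fresh independent shocks $A_k$ and $P_k$, with continuous positive densities $f_A,f_P$ on $[\underline a,\bar a]$ and $[\underline p,\bar p]$. Let $\mu_P=\mathbb E P_k$. An employer with belief $q$ hires if $A_k+q+\mu_P\ge0$. We write $\pi(q)$ for the probability of this event, and $\pi_0=\pi(0)$. A hire produces a review with probability $\eta\in(0,1]$. The review is good if $A_k+\mathbf 1_{\{Q=H\}}+P_k\ge0$. The richness assumption of [1] holds throughout.

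**Assumption 1 (Richness).** *$\pi_0>0$, $\pi(q_0)<1$, $\underline a+\bar p>0$ and $\bar a+1+\underline p<0$.*

**Policies.** A policy matches agents using their histories and the state of the market. As in [1], a worker's history $\Omega$ lists his hires and reviews. An employer's history lists the workers she met, by group and history, and her hiring decisions. Appendix A gives the details. In a steady state, let $\rho(\Omega)$ be the probability that a minority worker with history $\Omega$ meets a $D$ employer.

**Welfare and discrimination.** Fix $\delta\in(0,1)$ and put $\ell=\log(1/\delta)$. Let $m_k$ indicate a hire at age $k$. The welfare of group $c\in\{A,B\}$ and the discrimination gap are
$$W_Q^c(K)=\mathbb E\Big[\sum_{k=1}^K\delta^{k-1}m_k\,\Big|\,c,Q\Big],\qquad d(Q,K)=W^A_Q(K)-W^B_Q(K).$$
Majority welfare is the same under every policy.

For a minority history, put $\Delta(\Omega)=\pi(q^N)-\pi(q^D)$. A rejection is *discriminatory* if an $N$ employer with the same shock would have hired. The expected discounted number of such rejections is
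$$R(Q,K)=\mathbb E\Big[\sum_{k=1}^K\delta^{k-1}\rho(\Omega_k)\Delta(\Omega_k)\,\Big|\,B,Q\Big],\qquad R(K)=\sum_Q\alpha_QR(Q,K),$$
where $\Omega_k$ is the history just before the meeting at age $k$.

## 3 Effects of social bias on welfare and learning

### 3.1 The cost of a discriminatory rejection

Let $V_Q(G,n)$ be the infinite-horizon welfare of a majority worker of skill $Q$ who starts with review counts $(G,n)$. When $\Delta>0$, let $g$ be the probability that $A_k+\mathbf 1_{\{Q=H\}}+P_k\ge0$, given that $q^D<-A_k-\mu_P\le q^N$. The value of the hire lost in a discriminatory rejection is
$$v_Q(G,n)=1+\delta\eta\big[gV_Q(G+1,n+1)+(1-g)V_Q(G,n+1)-V_Q(G,n)\big].$$
We say that *hires are valuable* if the infimum of $v_Q(G,n)$, over both skills and all counts with $\Delta>0$, is positive.

**Lemma 1.** *We have $|v_Q|\le1/(1-\delta)$, and in every steady state*
$$\Big|d(Q,K)-\mathbb E\Big[\sum_{k=1}^K\delta^{k-1}(\rho\Delta v_Q)(\Omega_k)\,\Big|\,B,Q\Big]\Big|\le\frac{\delta^K}{1-\delta}.$$
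*Hires are valuable if $\delta\le1/2$, and also if $N_0>2\sup f_A/(1-\delta)^2$.*

Thus upper bounds on $R$ always pass to $|d|$, and lower bounds pass to $d$ when hires are valuable. Hires need not be valuable, because a reluctant employer tends to write a bad review (Appendix E.2).

### 3.2 What a meeting reveals about an employer

Define
$$\gamma_Q(q)=\mathbb P\big(A_k+\mathbf 1_{\{Q=H\}}+P_k\ge0\mid A_k+q+\mu_P\ge0\big).$$
This function is continuous and nonincreasing on $[0,1]$, and Assumption 1 gives $0<\gamma_L<\gamma_H<1$. Hence it has a unique fixed point $q_Q$, and $q_L<q_H$. These are the limit ratings of [1, Theorem 2]. Our sharp result assumes that established workers are sometimes rejected.

**Assumption 2 (Non-saturation).** *$\pi(q_H)<1$.*

This holds, for example, if $\underline a+\mu_P+1<0$. Let $\mathrm{KL}(\Omega)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Bern}(\pi(q^N))\,\|\,\mathrm{Bern}(\pi(q^D)))$, and put
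$$s_Q=\frac{b\,\pi'(q_Q)}{\eta\,\pi(q_Q)\sqrt{2\pi(q_Q)(1-\pi(q_Q))}}>0 .$$
A worker's *label* is the skill $Q$ for which $q_Q$ is nearest to his rating $q^N$, with ties going to $H$.

**Lemma 2.** *Under Assumption 2, for each $h\in(0,1)$ there are $C,c>0$, independent of $K$ and of the policy, with the following property. Except with probability $Ce^{-ck}$, a minority worker of skill $Q$ and age $k$ has label $Q$ and satisfies*
$$|k^2\,\mathrm{KL}(\Omega_k)-s_Q^2|\le hs_Q^2 .$$

Each worker therefore supplies a bounded amount of information over his life, and the platform has to concentrate it on a few employers. Call a steady state *age-blind* if, given any employer record and given that her partner is a minority worker, his age is uniform on $\{1,\dots,K\}$.

UM is age-blind. So is the DM steady state explicitly constructed in the proof of [1, Lemma C.2], where workers remain in one pool for life and each pool is matched uniformly.

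**Proposition 1.** *Under Assumption 2, there is $c>0$, independent of $K$, such that $R(Q,K)\ge c$ for both skills in every age-blind steady state.*

## 4 An asymptotically optimal matching policy

### 4.1 Plans and the optimal exponent

We measure age in units of $T=K^{1/3}$. A *route* is a nonzero step function $w:(0,\infty)\times\{H,L\}\to[0,1]$ with bounded support and finitely many steps, each of the form $(x,x']$. It describes a class of employers who meet a share $w(x,Q)$ of the minority workers of age $xT$ and label $Q$, oldest first. Let $x_{\min}(w)$ be the infimum of the ages in its support, and put
$$|w|=\sum_Q\alpha_Q\int_0^\infty w(\xi,Q)\,d\xi,\qquad Y_w(x)=\frac1{|w|}\sum_Q\alpha_Qs_Q^2\int_x^\infty \frac{w(\xi,Q)}{\xi^2}\,d\xi .$$
Informally, $TY_w(x)$ is the evidence gathered about an employer before she reaches workers of age $xT$.

A *plan of level* $M>0$ is a finite family of routes $w_i$ such that:

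- **(P1)** $\sum_iw_i(x,Q)\le1$, with equality for $x\le M/\ell$;
- **(P2)** $\ell x+Y_{w_i}(x)\ge M$ for every $i$ and every $x>x_{\min}(w_i)$.

Let $C^*$ be the supremum of the levels of plans. It does not depend on $K$, on the arrival rates, or on the share of biased employers.

**Proposition 2.** *Let $\hat s=(\sum_Q\alpha_Qs_Q^2)^{1/2}$ and $\bar s=\hat s^2/\sum_Q\alpha_Qs_Q$. Then*
$$3(\ell\hat s/4)^{2/3}\le C^*\le3(\ell\hat s/2)^{2/3}.$$
*If $\min_Qs_Q\ge\frac34\bar s$, in particular if $s_H/s_L\in[\frac34,\frac43]$, then $C^*=3(\ell\bar s/4)^{2/3}$.*

### 4.2 The Graduated Matching policy

Fix a plan of level $M_0$ and a number $\varepsilon\in(0,M_0/\ell)$. Choose a grid $0=x_0<\dots<x_J$ of mesh at most $\varepsilon$ that contains $M_0/\ell$ and all breakpoints of the routes. Put $u_{jQ}=\alpha_Q(x_j-x_{j-1})$ and $w_{ijQ}=w_i(x_j,Q)$. *Cell* $(j,Q)$ consists of the minority workers with label $Q$ and age in $(x_{j-1}T,x_jT]$. Each cell has its own *pool* of employers.

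For large $K$, the Graduated Matching (GM) policy works as follows.

1. **Enrollment.** An arriving employer is enrolled on route $i$ with probability $(1+\varepsilon)\lambda_B|w_i|/(\lambda_NT^2)$.
2. **Schedule.** She visits the pools in the order $j=J,\dots,1$, taking $H$ before $L$. She spends $\lfloor Ku_{jQ}w_{ijQ}/|w_i|\rfloor$ periods in pool $(j,Q)$. These durations sum to at most $K$.
3. **Matching.** Each pool is matched uniformly with its cell until one of the two is exhausted. All remaining agents are matched uniformly.
4. **Dismissal.** A meeting is *scored* if it arises from the matching of a pool with its cell and $j\ge2$. Let $\hat L$ be the log-likelihood ratio of $N$ against $D$ from an employer's scored meetings, and let $\hat I$ be the sum of $\mathrm{KL}$ over them. She leaves her route permanently as soon as $\hat L<\hat I-K^{1/5}$.

Only a fraction $O(K^{-2/3})$ of employers is ever enrolled.

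**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) For every $M<C^*$ there is a GM policy that, for all large $K$, has a steady state, and whose steady states all satisfy*
$$R(K)\le e^{-MK^{1/3}}\qquad\text{and}\qquad\max_Q|d(Q,K)|\le e^{-MK^{1/3}}.$$

*(ii) For every $M>C^*$ and all large $K$, every steady state of every policy satisfies $R(K)\ge e^{-MK^{1/3}}$. If hires are valuable, it also satisfies $\max_Qd(Q,K)\ge e^{-MK^{1/3}}$.*

So the infimum of $R(K)$ over policies is $\exp(-(C^*+o(1))K^{1/3})$. When hires are valuable, the infimum of $\max_Q|d(Q,K)|$ has the same form.

The gap can also be driven to zero without Assumption 2, although the best rate may then be polynomial.

**Theorem 2.** *Suppose only Assumption 1, and let $\kappa=-\log(1-\eta\pi(q_0))$. There is a policy that, for all large $K$, has a steady state, and whose steady states all satisfy*
$$R(K)+\max_Q|d(Q,K)|\le K^{-1-\ell/\kappa+o(1)}.$$
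*If $\underline a+\mu_P+q_L>0$, there is a constant $C$ such that $R(K)\ge K^{-C}$ in every steady state of every policy, for all large $K$.*

## 5 Conclusion

A platform that chooses which minority workers an employer meets first can make discrimination vanish faster than any power of the lifetime, provided hiring is not saturated. Three questions remain open. We have not found the exact rate when Assumption 2 fails. When hires are not valuable, gains and losses may cancel, and our lower bound applies only to $R$. Finally, recording the reviews that each employer writes would give the platform more information than it has in [1], and could improve the exponent.

# Appendix

Appendix A describes steady states. Appendices B and C prove the results of Section 3, Proposition 2 and Theorem 1. Appendix D collects the probability inequalities we use. Appendix E proves Theorem 2 and gives a market in which hires are not valuable. The letters $C,c$ denote positive constants that do not depend on $K$ or on the steady state.

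## A Large Markets

### A.1 Steady states

**Records and policies.** The platform may attach a tag from a finite set to an employer, on arrival and at each meeting. Tags are drawn at random given observable data. Her *record* $\mathcal H$ is her history together with her tags. GM uses tags to store routes and to mark scored meetings.

The state consists of the masses $\mu(\Omega,c,Q)$ of workers and $\nu(\mathcal H,e)$ of employers. A policy chooses masses $\sigma(\mathcal H,\Omega,c)$ that match everybody. Within each matched mass, the hidden $Q$ and $e$ are independent and follow their conditional distributions under $\mu$ and $\nu$. A *steady state* is a state that reproduces itself after one period.

**The employer's view.** In a steady state, an employer draws her $t$-th partner from a distribution that depends only on her record. Write $\Omega^t$ and $k^t$ for his history and age, and set $\Delta=\mathrm{KL}=0$ for majority partners. Let $\mathbb P_e$ be the law of her life when her type is $e$.

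The probability of a record is a type-independent factor times the product of the probabilities of her decisions. In particular, tags are independent of type given the history. Summing $\sigma$ and $\nu$ over tags therefore gives a steady state without tags and with the same worker outcomes. So tags do not enlarge the set of outcomes available in [1].

Let $L_t$ be the log-likelihood ratio of $N$ against $D$ from her first $t-1$ decisions, and let $I_t=\sum_{t'<t}\mathrm{KL}(\Omega^{t'})$. The same factorization shows that
$$\mathbb E_D[Z]\ge\mathbb E_N[Ze^{-L_t}]\tag{A.1}$$
for every $Z\ge0$ determined before her $t$-th decision.

**Counting meetings.** The meetings of one period can be counted from either side of the market. For any function $g\ge0$ of minority histories, extended by zero to majority workers,
$$\sum_{e\in\{N,D\}}\lambda_e\,\mathbb E_e\sum_tg(\Omega^t)=\lambda_B\,\mathbb E\sum_kg(\Omega_k).\tag{A.2}$$
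Counting only meetings with $D$ employers gives
$$\lambda_BR(K)=\lambda_D\,\mathbb E_D\sum_t\delta^{k^t-1}\Delta(\Omega^t).\tag{A.3}$$

### A.2 Existence

A *pool policy* pairs disjoint sets of employer records (pools) with disjoint sets of worker histories (cells), and matches as in step 3 of GM.

**Lemma A.1.** *Every pool policy has a steady state.*

*Proof.* The states with the prescribed total mass for each age, group and hidden type form a compact convex set of finite dimension. Suppose a pool and its cell have masses $X$ and $Y$. Two subpopulations, of masses $x\le X$ and $y\le Y$, are matched in mass $xy/\max(X,Y)$. This expression extends continuously by zero at $X=Y=0$. The matching of the remaining agents has the same form. The one-period map is thus continuous, and Brouwer's theorem gives a fixed point. $\square$

## B Proofs from Section 3

**Proof of Lemma 1.** Let $V_k$ be the value of $V_Q$ at the worker's counts before age $k$. By the Bellman equation, $m_k+\delta V_{k+1}-V_k$ has conditional mean zero when the employer's belief is $q^N$. With belief $q^D$, the outcome changes only on an event of probability $\Delta$, and the conditional mean becomes $-\Delta v_Q$.

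Multiply by $\delta^{k-1}$ and sum over $k$. For minority workers this gives
$$W_Q^B(K)+\delta^K\mathbb E V_{K+1}-V_Q(0,0)=-\mathbb E\sum_k\delta^{k-1}(\rho\Delta v_Q)(\Omega_k).$$
For majority workers the right side is zero. Since $\pi_0/(1-\delta)\le V_Q\le1/(1-\delta)$, subtracting the two identities proves the displayed bound.

The same range gives $|v_Q-1|\le\delta(1-\pi_0)/(1-\delta)$. Hence $|v_Q|\le1/(1-\delta)$, and $v_Q\ge\pi_0$ if $\delta\le1/2$.

Finally, one review moves $q^N$ by at most $1/N_0$. Two workers who start one review apart have ratings within $(2j+1)/N_0$ after $j$ periods. Since $\pi$ is Lipschitz with constant $\sup f_A$,
$$|v_Q-1|\le\frac{\sup f_A}{N_0}\sum_{j\ge0}(2j+1)\delta^j\le\frac{2\sup f_A}{N_0(1-\delta)^2}.\qquad\square$$

Let $n_k$ and $G_k$ be a minority worker's review counts before age $k$. The next lemma does not use Assumption 2.

**Lemma B.1.** *For every $\epsilon>0$ there are $C,c>0$ such that, under any policy and given skill $Q$, with probability at least $1-Ce^{-ck}$,*
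$$|q_k^N-q_Q|\le\epsilon,\qquad|q_k^D-q_Q|\le\epsilon,\qquad|n_k/k-\eta\pi(q_Q)|\le\epsilon .$$

*Proof.* Put $S_j=G_j+G_0-q_Q(n_j+N_0)$. Then
$$q^N_j-q_Q=\frac{S_j}{n_j+N_0},\qquad q^D_j-q_Q=\frac{S_j-b}{n_j+N_0}.$$
We have $|S_1|\le N_0$, $b\le N_0$ and $|S_{j+1}-S_j|\le1$. Given the past and the current employer's belief $q$, the mean increment of $S_j$ is $\eta\pi(q)(\gamma_Q(q)-q_Q)$. For both employer types this is nonpositive when $S_j>N_0$, and nonnegative when $S_j<-N_0$.

Fix a small $\zeta>0$. By Lemma D.2(i), outside an event of probability $4e^{-\zeta^2k/8}$, the martingale parts of $S_j$ and $n_j$ are at most $\zeta k$ in absolute value for all $j\le k$. We work outside this event.

Considering the last time up to $j$ at which $S\le N_0$, and likewise the last time at which $S\ge -N_0$, gives $|S_j|\le N_0+1+2\zeta k$. Also $n_j\ge\eta\pi_0(j-1)-\zeta k$. For large $k$, both beliefs are therefore within $O(\sqrt\zeta)$ of $q_Q$ whenever $\sqrt\zeta\,k\le j\le k$.

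The mean increment of $n_j$ is $\eta\pi(q)$, and $\pi$ is Lipschitz. Hence $n_k/k=\eta\pi(q_Q)+O(\sqrt\zeta)$. The implied constants depend only on the model. Take $\zeta$ small, and enlarge $C$ to cover small $k$. $\square$

**Proof of Lemma 2.** Near $q_Q$, the function $\pi$ is continuously differentiable, has positive derivative, and is bounded away from $0$ and $1$. On the event of Lemma B.1, as $\epsilon\to0$ and $k\to\infty$, the label is $Q$ and
$$k\Delta(\Omega_k)\to\frac{b\,\pi'(q_Q)}{\eta\,\pi(q_Q)},\qquad\frac{\mathrm{KL}(\Omega_k)}{\Delta(\Omega_k)^2}\to\frac1{2\pi(q_Q)(1-\pi(q_Q))}$$
uniformly. The first limit is the mean value theorem, and the second is Taylor's formula. Choose $\epsilon$ small in terms of $h$, and enlarge $C$. $\square$

**Proof of Proposition 1.** Lemma 2 and Lemma D.1(i) give $\mathbb E\sum_k\mathrm{KL}(\Omega_k)\le C$. By (A.2), $\mathbb E_NL_t=\mathbb E_NI_t\le C$. Since $\mathbb E_NL_t^-\le\mathbb E_Ne^{-L_t}\le1$, we get $\mathbb P_N(L_t>\Lambda)\le(C+1)/\Lambda$.

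Given her record, an employer meets a minority worker of age one with probability at most $1/K$. So the mass of such meetings involving $N$ employers with $L_t>\Lambda$ is at most $\lambda_N(C+1)/\Lambda$. Choose $\Lambda$ to make this at most $\lambda_B/2$.

The mass involving $D$ employers is $\lambda_B\rho(\emptyset)$. By (A.1), the mass involving $N$ employers with $L_t\le\Lambda$ is at most $e^\Lambda(\lambda_N/\lambda_D)\lambda_B\rho(\emptyset)$. The three masses sum to $\lambda_B$, so $\rho(\emptyset)\ge c$. Finally, $R(Q,K)\ge\rho(\emptyset)\Delta(\emptyset)$, and $\Delta(\emptyset)>0$ by Assumption 1. $\square$

## C Proofs from Section 4

**Proof of Proposition 2.** Take a plan of level $M$, and put $x=2M/(3\ell)$ and $y=M/3$. Let $w$ be the sum of the routes with $x_{\min}(w_i)<x$. By (P1), $w\le1$ everywhere and $w=1$ on $(0,x]$. By (P2), each of these routes satisfies $y|w_i|\le|w_i|Y_{w_i}(x)$. Summing and rearranging,
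$$xy\le\sum_Q\alpha_Q\int_x^\infty\Big(\frac{s_Q^2}{\xi^2}-y\Big)_+d\xi=\frac1x\sum_Q\alpha_Q(s_Q-x\sqrt y)_+^2 .$$
With $z=x\sqrt y$, we have $M=3(\ell z/2)^{2/3}$ and
$$z^2\le\sum_Q\alpha_Q(s_Q-z)_+^2.$$
Hence $z\le\hat s$. If $\min_Qs_Q\ge\bar s/2$, the two sides are equal at $z=\bar s/2$, so monotonicity gives $z\le\bar s/2$. This proves both upper bounds.

For the lower bounds, let $s$ be $\hat s$ or $\bar s$, and put $\tau=(\ell s/4)^{1/3}$. Use the single route $w(x,Q)=\mathbf 1\{x\le X_Q\}$, where $X_Q=\hat s/\tau$ in the first case and $X_Q=s_Q/\tau$ in the second. In both cases,
$$Y_w(x)\ge\frac{\sum_Q\alpha_Qs_Q^2(1/x-1/X_Q)}{\sum_Q\alpha_QX_Q}=\frac{\tau s}x-\tau^2 .$$
Thus $\ell x+Y_w(x)\ge2\sqrt{\ell\tau s}-\tau^2=3\tau^2$, which is (P2) at level $3\tau^2$. Condition (P1) requires $X_Q\ge3\tau^2/\ell=3s/(4\tau)$. This always holds in the first case, and it holds in the second if $s_Q\ge\frac34\bar s$. $\square$

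Both parts of Theorem 1 use the following identities. Given a grid, put $\iota_{jQ}=s_Q^2/(x_{j-1}x_j)$ for $j\ge2$. This is the average of $s_Q^2/\xi^2$ over $(x_{j-1},x_j]$. For a route that is constant on the grid intervals and vanishes beyond $x_J$,
$$|w|=\sum_{j,Q}u_{jQ}w_{jQ},\qquad|w|\,Y_w(x_j)=\sum_{j'>j}\sum_Qu_{j'Q}w_{j'Q}\,\iota_{j'Q}.\tag{C.1}$$

**Proof of Theorem 1(i).** Choose a plan of level $M_0>M$ and an $\varepsilon$ with $M_0/(1+\varepsilon)-\ell\varepsilon>M$. A steady state exists by Lemma A.1. Fix any one; all estimates below are uniform over this choice.

*Step 1: the cells.* By Lemma 2, cell $(j,Q)$ has mass $(1+o(1))\lambda_BTu_{jQ}$. For $j\ge2$, the averages of $\mathrm{KL}$ and of $1-e^{-\mathrm{KL}}$ over the cell are both $(1+o(1))\iota_{jQ}/T^2$. Indeed, $h$ in Lemma 2 is arbitrary, the exceptional workers have mass $O(e^{-cT})$, and $\mathrm{KL}$ is bounded.

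Let $\phi_{jQ}$ be the probability that a member of pool $(j,Q)$ is matched with its cell in step 3 of the policy. It equals the ratio of cell mass to pool mass, capped at one. Enrolled employers have total mass $O(K/T^2)=O(T)$, so $\phi_{jQ}\ge c$.

Consider an employer on route $i$, and imagine that she completes her schedule whether or not she is dismissed. Whether a period is scored, and which partner she then meets, are independent across periods and independent of her type. We define $\hat L_t$ and $\hat I_t$, the values before period $t$, on this extended process.

*Step 2: few $N$ employers are dismissed.* Under $\mathbb P_N$, the process $\hat L_t-\hat I_t$ is a martingale. By Lemma D.1(ii) and Step 1, its variance is $O(K/T^2)=O(T)$. By Lemma D.2(ii), she is dismissed with probability $O(T/K^{2/5})=o(1)$. The mass of $N$ employers in pool $(j,Q)$ is therefore
$$(1+\varepsilon+o(1))\,\lambda_BTu_{jQ}\sum_iw_{ijQ}.\tag{C.2}$$

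*Step 3: $D$ employers use little capacity.* Conditional on the scored partners, $e^{\hat L_t}$ has mean one under $\mathbb P_D$. Markov's inequality, independence across periods and Step 1 give
$$\mathbb P_D(\text{still enrolled in period }t)\le e^{K^{1/5}}\,\mathbb Ee^{-\hat I_t}\le\exp\Big(K^{1/5}-(1-o(1))\sum\frac{\phi_{jQ}\,\iota_{jQ}}{T^2}\Big).\tag{C.3}$$
The sum has one term for each period before $t$ that is scheduled in a pool $(j,Q)$ with $j\ge2$.

Every route has $w_{ijQ}>0$ for some $j\ge2$. Otherwise (P2) at $x_1$ would give $\ell x_1\ge M_0$, contrary to $x_1\le\varepsilon$. So every schedule begins with at least $cK$ periods in such pools. At $t=\lceil K^{11/12}\rceil$, the bound (C.3) is at most $\exp(K^{1/5}-cK^{1/4})$.

A $D$ employer thus stays enrolled for $o(K)$ periods in expectation, and the mass of $D$ employers in the pools is $o(T)$. Together with (C.2) and (P1), this gives $\phi_{jQ}\ge1/(1+\varepsilon)-o(1)$ for every pool.

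*Step 4: young workers are protected.* Let $x_j\le M_0/\ell$. By (P1) and (C.2), pool $(j,Q)$ is larger than its cell. Every worker in the cell therefore meets a uniformly drawn member of the pool.

Any route $i$ that visits this pool has $x_{\min}(w_i)<x_j$, so $Y_{w_i}(x_j)\ge M_0-\ell x_j$ by (P2). An employer in the pool has completed all pools with larger index. By (C.1) and Step 3, her sum in (C.3) is at least $T\big(Y_{w_i}(x_j)/(1+\varepsilon)-o(1)\big)$.

The pool has mass at least $cT$, and it would contain a mass $O(T)$ of $D$ employers if there were no dismissals. Hence every history $\Omega$ in the cell satisfies
$$\rho(\Omega)\le\exp\Big(-T\Big[\frac{M_0-\ell x_j}{1+\varepsilon}-o(1)\Big]\Big).$$
Its age $k$ exceeds $(x_j-\varepsilon)T$, so
$$\delta^{k-1}\rho(\Omega)\le\exp\Big(-T\Big[\frac{M_0}{1+\varepsilon}-\ell\varepsilon-o(1)\Big]\Big).$$
For ages $k>M_0T/\ell$, discounting alone gives this last bound. Summing over the $K$ ages bounds $R(Q,K)$ with the same exponent, and Lemma 1 then bounds $|d(Q,K)|$. The choice of $\varepsilon$ completes the proof. $\square$

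**Proof of Theorem 1(ii).** Let $M>0$, and suppose that for infinitely many $K$ some steady state has $R(K)\le e^{-MT}$. We construct plans with levels arbitrarily close to $M$, which shows that $M\le C^*$.

Fix a small $h$ such that $1/h$ is an integer larger than $M/\ell$. Use the grid $x_0=0$ and $x_j=h+(j-1)h^2$ for $1\le j\le J$, where $x_J=1/h$. Define cells as in Section 4.2. Call a meeting *relevant* if the worker belongs to a cell and has $\Delta\ge K^{-2}$.

*Step 1: removing exceptional employers.* Call an $N$ employer *exceptional* if any of the following happens during her life.

- (a) She meets a minority worker of age $k>hT$ and label $Q$ with $k^2\,\mathrm{KL}>(1+h)s_Q^2$.
- (b) For some $t$, $L_t>(1+h)I_t+hT$.
- (c) At some relevant meeting $t$, $L_t+\ell k^t<(M-h)T$.

Event (a) has probability $O(e^{-cT})$ by (A.2) and Lemma 2. By Lemma D.1(iii), $\exp(\theta(L_t-(1+h)I_t))$ is a supermartingale for some $\theta>0$. So (b) has probability at most $e^{-\theta hT}$, by Lemma D.2(iii). For (c), equations (A.1) and (A.3) give
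$$\lambda_Be^{-MT}\ge\lambda_D\,\mathbb E_N\sum_te^{-L_t-\ell k^t}\Delta(\Omega^t)\ge\lambda_DK^{-2}e^{-(M-h)T}\,\mathbb P_N(\text{(c)}).$$
All three probabilities are $o(1/K)$. Exceptional employers therefore take part in a mass $o(1)$ of meetings per period.

*Step 2: defining the routes.* Consider the non-exceptional $N$ employers who have a relevant meeting. Put such an employer in class $i$ if $i$ is the smallest cell index among her relevant meetings. Let $F_i$ be the mass of class $i$ in one arriving cohort. Write the mass per period of relevant meetings between class $i$ and cell $(j,Q)$ as $\lambda_BTu_{jQ}w^K_{ijQ}$.

Then $w^K_{ijQ}=0$ for $j<i$. Lemma 2 gives $\sum_iw^K_{ijQ}\le1+o(1)$. Since each employer has $K=T^3$ meetings,
$$F_i\ge\frac{\lambda_B}{T^2}\sum_{j,Q}u_{jQ}w^K_{ijQ}.\tag{C.4}$$

We claim that
$$\sum_iw^K_{ijQ}=1+o(1)\qquad\text{whenever }x_j\le(M-h)/\ell.\tag{C.5}$$
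A worker in a cell who satisfies the conclusion of Lemma 2 has $\Delta\ge\pi_0\mathrm{KL}\ge c/T^2\ge K^{-2}$, by Lemma D.1(i). So the non-relevant meetings in the cells have mass $O(1)$. By (A.3), relevant meetings of $D$ employers with workers of age at most $(M-h)T/\ell$ have mass at most $\lambda_BK^2e^{-hT}$. Exceptional employers account for a mass $o(1)$. The cell has mass $(1+o(1))\lambda_BTu_{jQ}$, so (C.5) follows.

*Step 3: the information constraint.* Fix an employer of class $i$ and an index $j\ge i$. Let $t$ be her first relevant meeting in a cell of index at most $j$. Since (b) and (c) fail,
$$(1+h)I_t\ge(M-2h-\ell x_j)T.$$
Each of her earlier meetings is of one of three kinds.

- Meetings with $\Delta<K^{-2}$ contribute at most $1/(\pi_0K)$ to $I_t$ in total, by Lemma D.1(i).
- Meetings with minority workers older than $T/h$ contribute at most $(1+h)h^2T\max_Qs_Q^2$ in total, since (a) fails.
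- A relevant meeting in a cell $(j',Q)$ with $j'>j$ contributes at most $(1+h)^2\iota_{j'Q}/T^2$, since (a) fails and $x_{j'}\le(1+h)x_{j'-1}$.

Let $Z_{j'Q}$ be her lifetime number of relevant meetings in cell $(j',Q)$, and put $C_1=3+4\max_Qs_Q^2$. For large $K$ we obtain
$$(M-C_1h-\ell x_j)_+\,T\le\frac{(1+h)^3}{T^2}\sum_{j'>j}\sum_QZ_{j'Q}\,\iota_{j'Q}.$$
The integral of $Z_{j'Q}$ over the class $i$ employers of one cohort is $\lambda_BTu_{j'Q}w^K_{ij'Q}$. Integrating and using (C.4),
$$(M-C_1h-\ell x_j)_+\sum_{j',Q}u_{j'Q}w^K_{ij'Q}\le(1+h)^3\sum_{j'>j}\sum_Qu_{j'Q}w^K_{ij'Q}\,\iota_{j'Q}.\tag{C.6}$$

*Step 4: passing to the limit.* Along a subsequence, the finitely many numbers $w^K_{ijQ}$ converge. Their limits define step functions $w_i$ with $\sum_iw_i\le1$. Discard those that vanish identically, and put
$$M_h=\frac{M-C_1h}{(1+h)^3}-\ell h,$$
which is positive for small $h$. By (C.5), $\sum_iw_i=1$ for $x\le(M-h)/\ell-h$, and hence for $x\le M_h/\ell$. This is (P1).

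For (P2), let $x>x_{\min}(w_i)\ge x_{i-1}$. If $x>x_J$, then $\ell x>M$. Otherwise $x\in(x_{j-1},x_j]$ for some $j\ge i$, and (C.1) and (C.6) give
$$\ell x+Y_{w_i}(x)\ge\ell x_j-\ell h+Y_{w_i}(x_j)\ge M_h.$$
So the $w_i$ form a plan of level $M_h$. Letting $h\to0$ gives $M\le C^*$, which proves the bound on $R$.

If hires are valuable, Lemma 1 gives
$$\max_Qd(Q,K)\ge\sum_Q\alpha_Qd(Q,K)\ge cR(K)-\frac{\delta^K}{1-\delta}.$$
Apply the bound on $R$ with an exponent strictly between $C^*$ and $M$. $\square$

## D Auxiliary Lemmas

**Lemma D.1.** *Let $z$ be the log-likelihood ratio of $N$ against $D$ for one decision about a given worker. The following hold uniformly over worker histories.*

*(i) $z\le\Delta/\pi_0$, and hence $\mathrm{KL}\le\Delta/\pi_0$.*

*(ii) $\mathbb E_Nz^2\le C\,\mathrm{KL}$.*

*(iii) For each $h>0$ there is $\theta>0$ with $\mathbb E_Ne^{\theta z}\le\exp(\theta(1+h)\mathrm{KL})$.*

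*Proof.* A rejection gives $z\le0$. A hire gives $z=\log(1+\Delta/\pi(q^D))\le\Delta/\pi_0$. This proves (i).

Put $r=e^z\in[0,1/\pi_0]$ and $\psi(r)=r\log r-r+1$. Then $\mathbb E_Dr=1$, $\mathrm{KL}=\mathbb E_D\psi(r)$ and $\mathbb E_Nz^2=\mathbb E_D[r\log^2r]$. The ratio $r\log^2r/\psi(r)$ extends continuously to $[0,1/\pi_0]$, so it is bounded. This proves (ii).

Let $\chi(r)=r^{1+\theta}-1-(1+\theta)(r-1)$. Both $\chi$ and $\psi$ vanish at $1$ together with their first derivatives, and $\chi''/\psi''=\theta(1+\theta)r^\theta$. Choose $\theta$ with $(1+\theta)\pi_0^{-\theta}\le1+h$. Then $\chi\le\theta(1+h)\psi$ on $[0,1/\pi_0]$. Therefore $\mathbb E_Ne^{\theta z}=1+\mathbb E_D\chi(r)\le1+\theta(1+h)\mathrm{KL}$, which proves (iii). $\square$

**Lemma D.2** (Maximal inequalities of Azuma–Hoeffding, Doob and Ville; see [12]). *Let $U_j$ be a martingale with $U_0=0$, and let $x>0$.*

*(i) If its increments are at most $2$ in absolute value, then $\mathbb P(\max_{j\le k}|U_j|\ge x)\le2e^{-x^2/(8k)}$.*

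*(ii) $\mathbb P(\max_{j\le k}|U_j|\ge x)\le\mathbb EU_k^2/x^2$.*

*(iii) A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.*

## E Extensions: Saturated hiring and harmful hires

### E.1 Markets without Assumption 2

**Proof of Theorem 2.** Put $r=\lceil\log^2K\rceil$ and $j=\lfloor\kappa^{-1}\log(K/r^3)\rfloor$. Cell 1 consists of the minority workers of age $j$ with no review. Cell 2 consists of all other minority workers of age at most $r$.

Enroll each arriving employer with probability $2\lambda_Br/(\lambda_NK)$. She spends $r$ periods in pool 1. If she hires in at least a fraction $(\pi(q_0)+\pi(\beta q_0))/2$ of them, she spends the rest of her life in pool 2. This is a pool policy, so it has a steady state by Lemma A.1. Fix any one.

In each period, an unreviewed worker stays unreviewed with probability at least $e^{-\kappa}$. So cell 1 has mass at least $\lambda_Br^3/K$, while pool 1 has mass $O(r^2/K)$. Every employer in pool 1 therefore meets only unreviewed minority workers. Since $\pi(\beta q_0)<\pi(q_0)$, Lemma D.2(i) bounds both error probabilities of the test by $2e^{-cr}$.

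It follows that pool 2 has mass $(2+o(1))\lambda_Br$, which exceeds the mass of cell 2. Its share of $D$ employers is $O(e^{-cr})$. Workers younger than $j$ are in cell 2, so cell 1 has mass at most $\lambda_Be^{-\kappa(j-1)}+O(je^{-cr})=O(r^3/K)$. Adding the contributions of cell 1, cell 2 and the older workers,
$$R(K)=O\big(\delta^jr^3/K+e^{-cr}+\delta^r\big)=O\big((r^3/K)^{1+\ell/\kappa}\big).$$
Since $R(Q,K)\le R(K)/\alpha_Q$, Lemma 1 gives the same bound for $|d(Q,K)|$.

Now suppose $\underline a+\mu_P+q_L>0$. Then $\pi=1$ near both $q_L$ and $q_H$, so Lemma B.1 gives $\mathbb P(\Delta(\Omega_k)>0)\le Ce^{-ck}$. Choose $k_1=O(\log K)$ so that these probabilities sum to at most $1/(2K)$ over $k>k_1$.

Call a meeting *informative* if $\Delta\ge K^{-2}$. For large $K$, every meeting with a minority worker of age one is informative. So in each cohort, a mass at least $\lambda_B/K$ of employers has an informative meeting. By (A.2), a mass at least $\lambda_B/(2K)$ has its first one with a worker of age at most $k_1$.

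At that meeting, $L_t\le1/(\pi_0K)\le1$ by Lemma D.1(i). By (A.1), a constant fraction of these employers are of type $D$. Then (A.3) gives $R(K)\ge cK^{-3}\delta^{k_1}\ge K^{-C}$. $\square$

### E.2 Hires need not be valuable

Theorem 1 of [1] asserts that $d(Q,K)>0$ under UM. Its proof sketch treats small $\delta$ and then extends the claim to all $\delta\in(0,1)$. The following example shows that the extension needs a restriction. None of our proofs uses that theorem.

Take UM with $\eta=1$, $G_0=1$, $N_0=2$, $\beta=0.96$, a share $4/5$ of $D$ employers, and $Q=L$. We first use idealized shocks. An employer hires if her belief is at least a random threshold. With probability $1/4$ the threshold is $\theta_1\in(0.34,0.35)$, and a hire yields a good review. Otherwise it is $\theta_2\in(0.49,0.5)$, and a hire yields a bad review. We take both thresholds irrational.

Before the first review, $q^N=0.5$ and $q^D=0.48$. The first review is therefore good with probability $1/4$ for a majority worker and $5/8$ for a minority worker. If it is bad, both beliefs are at most $1/3$ and hiring stops.

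Suppose it is good. Later bad reviews arrive only when $q^N\ge\theta_2$, and each multiplies $q^N$ by at least $3/4$. Hence $q^D\ge\beta q^N\ge0.96\cdot\frac34\cdot0.49>\theta_1$ forever, and every employer with threshold $\theta_1$ hires. A minority worker thus has at least $5k/32-O(1)$ expected hires in his first $k$ periods.

For a majority worker, induction on reviews gives $n+2\le(G+1)/0.49+1$, and $\mathbb EG\le k/16+O(1)$. He has at most $k/7.84+O(1)$ expected hires. Since $1/7.84<5/32$, summation by parts shows that $d(L,K)<-1$ for $\delta$ close to $1$ and all large $K$. Fix such $\delta$ and $K$ with $\delta^K/(1-\delta)<1$.

It remains to satisfy Assumption 1. Let $A_k$ have narrow continuous bumps at $-\theta_1$ and $-\theta_2$, plus a small uniform component on $[-2,1]$. Let $P_k$ have a narrow continuous bump at $0.4$, plus a component of small weight with positive continuous density on a long interval containing $[-3,3]$, chosen so that $\mu_P=0$.

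Only finitely many beliefs occur in $K$ periods, and none equals a threshold. So the transition probabilities converge to the idealized ones as the bumps narrow and the small weights vanish. Hence $d(L,K)<-1$ in a market that satisfies Assumption 1. By Lemma 1, hires are not valuable in that market.
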